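\documentclass[12pt,onecolumn]{IEEEtran}

\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{cite}
\usepackage[colorlinks=true]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\tri}{\triangleq}
\newcommand{\noi}{\noindent}
\newcommand{\cF}{{\cal F}}
\newcommand{\cA}{{\cal A}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\bits}{\{\pm1\}}

\begin{document}

\title{Feedback Capacity with Forbidden Input Words: Undecidability for Binary Symmetric Channels with Rational Crossover $0<p<1/2$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Feedback capacity is given by a concave extremum problem of directed information. For channels which remember only their previous output, Charalambous and Stavrou reduce this problem to a sequential recursion. We establish a limit on extending such reductions to problems with memory in the input.

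Fix a binary symmetric channel with any rational crossover probability $p\in(0,1/2)$. We prove that no algorithm decides, from a finite list of forbidden input words, whether the feedback capacity under this constraint still equals $1-h(p)$. This holds even for irreducible constraints. The channel is memoryless and is not part of the instance, and the constraint involves neither outputs nor probabilities. The proof constructs lists which force any encoder with uniform output to report channel outputs truthfully, and thereby to run a probabilistic automaton on the channel noise.

For each such $p$, it follows that a nonzero loss of capacity has no computable positive lower bound, and that some lists cause no loss although no time-invariant finite-state encoder attains capacity. The same capacity question is undecidable for binary-output channels which remember one input letter. The undecidability concerns exact equality, not approximation.
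\end{abstract}

\section{Introduction}

The directed information \cite{massey} from a sequence of channel inputs $X^n\tri(X_1,\ldots,X_n)$ to a sequence of channel outputs $Y^n$ is
\begin{align}
I(X^n\rightarrow Y^n)\tri\sum_{i=1}^n I(X^i;Y_i|Y^{i-1}).
\end{align}
Given nonnegative transmission cost functions $g_i(x^i,y^{i-1})$, the associated feedback capacity is
\begin{align}
C^{fb}(P)\tri\liminf_{n\rightarrow\infty}\ \sup\Big\{\frac1n I(X^n\rightarrow Y^n):\ \frac1n\sum_{i=1}^n\EE\, g_i(X^i,Y^{i-1})\le P\Big\},\label{eq:cost}
\end{align}
where the supremum is over the input distributions $\{P_{X_i|X^{i-1},Y^{i-1}}:i=1,\ldots,n\}$.

Charalambous and Stavrou \cite{cs} develop the convexity properties and the variational equalities which underlie such extremum problems. For the unit memory channel $q(y_i|y_{i-1},x_i)$ of \cite{chen-berger}, without cost, they obtain a sequential double maximization whose state is the previous output. They remark that an analogue exists for general channels once the structure of the optimal input distributions has been identified \cite[Section IV-B]{cs}. This program is pursued in \cite{ckt} for channels and costs which depend on finitely many past inputs. We examine how far it can go in the following elementary case.
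\vspace*{0.2cm}

\noi{\bf The binary symmetric channel with forbidden words.} Let the channel be a memoryless Binary Symmetric Channel (BSC) with crossover probability $p\in(0,1/2)$, and let $\cF$ be a finite list of nonempty binary words. Take $g_i=1$ if $x^i$ ends with a word of $\cF$, $g_i=0$ otherwise, and $P=0$. We write $C^{fb}(\cF)$ for the value of \eqref{eq:cost}. The variational equality of \cite[Section IV-A]{cs}, evaluated at the uniform output distribution, gives
\begin{align}
C^{fb}(\cF)\le C_p\tri1-h(p),\label{eq:bound}
\end{align}
where $h$ is the binary entropy function. We call $\cF$ {\it free} if equality holds in \eqref{eq:bound}. Without feedback, every nonempty list lowers the capacity. With feedback this is no longer so, and the question is which lists are free.
\vspace*{0.2cm}

\noi{\bf Earlier work.} The feedback capacity of the BSC with no consecutive ones is determined in \cite{spk}. Input-constrained channels are commonly treated as unifilar finite-state channels, for which dynamic programming and graph-based bounds are available; see \cite{spp} and the monograph \cite{tsur}. Several negative results are known for general finite-state channels. Elkouss and P\'erez-Garc\'ia \cite{epg} prove that capacity without feedback is uncomputable, by building a probabilistic automaton into the channel. Agarwal \cite{agarwal} proves PSPACE-hardness of approximating feedback capacity when the state is partially observed. Grigorescu et al.\ \cite{gbsp} prove that the feedback capacity of unifilar channels is not Banach--Mazur computable as a function of the transition probabilities. The preprint \cite{majumdar}, which is not used here, states undecidability of an exact threshold problem for rational unifilar channels. In all of these results the instance supplies a channel with memory. In our problem the channel is fixed and memoryless, and the instance is only a list of input words.
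\vspace*{0.2cm}

\noi Our results are the following. Each of them holds for every fixed {\it rational} $p\in(0,1/2)$.
\begin{itemize}
\item[R1)] It is undecidable whether a finite list $\cF$ is free, even if the constraint is irreducible (Theorem~\ref{thm:main}).
\item[R2)] No computable positive number bounds a nonzero loss $C_p-C^{fb}(\cF)$ from below, and no computable horizon suffices to detect a loss (Corollary~\ref{cor:loss}).
\item[R3)] There are free lists for which no time-invariant finite-state encoder attains $C_p$ (Corollary~\ref{cor:finite}).
\item[R4)] It is undecidable whether a channel $q(y_i|x_{i-1},x_i)$, with finite input alphabet, binary output and entries in $\{p,\frac12,1-p\}$, has feedback capacity $C_p$ (Corollary~\ref{cor:unit}).
\end{itemize}

As in \cite{epg}, the undecidable problem from which we start is emptiness of probabilistic automata. The difficulty is that a list of words has no random transitions and cannot observe the channel output. Every input symbol is chosen by the encoder. The main step is a constraint which, when the output is uniform, forces the encoder to report certain output bits without error (Lemma~\ref{lem:truth}). The product of an input and its reported output is then the channel noise, which the encoder cannot influence, and this noise drives the automaton.

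The construction also adapts four classical ideas: balancing each input given the past outputs, as in posterior matching \cite{sf}; hiding a bit in a long parity \cite{wyner}; comma-free synchronization \cite{ggw}; and extracting fair choices from biased coins \cite{vn}.

Section~\ref{sec:equiv} characterizes free lists and shows that lists can express a more flexible class of rules. Section~\ref{sec:main} proves R1), and Section~\ref{sec:appl} proves R2)--R4). The two longer derivations are given in the appendices.

\section{Equivalent Descriptions of Free Constraints}\label{sec:equiv}

In this section, we express freeness through uniformity of the output. We then show that a list can emulate an encoder which makes binding choices without revealing them.
\vspace*{0.2cm}

\noi{\bf Notations and Preliminaries.} Bits take values $\pm1$, words are multiplied coordinatewise, and logarithms are to base two. Throughout,
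\begin{align*}
p=r/s,\qquad b\tri1-2p,
\end{align*}
where $r,s$ are fixed integers with $0<2r<s$. The channel is $Y_i=X_iZ_i$. An {\it encoder} is a collection of input distributions as in \eqref{eq:cost}. Equivalently, it is a joint distribution of $(X^n,Z^n)$ under which $Z_i$ is independent of $(X^i,Z^{i-1})$ and $\PP\{Z_i=-1\}=p$, for every $i$. Hence the restriction of an encoder to an interval of time is again an encoder. This remains true after conditioning on an event determined by the inputs which precede the interval. For every encoder,
\begin{align}
I(X^n\rightarrow Y^n)=H(Y^n)-nh(p).\label{eq:di}
\end{align}
An encoder {\it avoids} $\cF$ if almost surely no word of $\cF$ is a factor (a contiguous subword) of $X^n$. The list is {\it irreducible} if any two factors of bi-infinite sequences avoiding $\cF$ occur one after the other, possibly with a gap, in a single such sequence.

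The {\it mass} of an event is its conditional probability given the outputs observed so far. An input bit is {\it balanced} if each of its values has mass $1/2$ before it is sent.

\begin{lemma}(Uniform outputs)\label{lem:uniform}{\ \\}
A list $\cF$ is free if and only if, for every $n$, some encoder avoiding $\cF$ makes $Y^n$ uniform on $\bits^n$. For given $\cF$ and $n$, the existence of such an encoder is decidable.
\end{lemma}
\begin{proof}
Define
\begin{align*}
\Delta_n(\cF)\tri n-\max H(Y^n)\ge0,
\end{align*}
where the maximum is over the compact set of encoders avoiding $\cF$, and $\Delta_n=\infty$ if there are none. Restricting an encoder to two consecutive intervals gives $\Delta_{n+n'}\ge\Delta_n+\Delta_{n'}$. By \eqref{eq:di} and Fekete's lemma,
\begin{align}
C_p-C^{fb}(\cF)=\lim_{n\rightarrow\infty}\frac{\Delta_n(\cF)}{n}=\sup_n\frac{\Delta_n(\cF)}{n}.\label{eq:fekete}
\end{align}
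This proves the first claim. For the second, take as variables the causally conditioned probabilities $P(x^i\|y^{i-1})\ge0$, $i\le n$. They describe an encoder exactly when $\sum_{x_i}P(x^i\|y^{i-1})=P(x^{i-1}\|y^{i-2})$, with right side $1$ for $i=1$. Avoiding $\cF$ sets some variables to zero, and uniformity of $Y^n$ is a system of linear equations. All coefficients are rational, so feasibility is decidable.
\end{proof}

\begin{remark}(Operational meaning and the role of feedback){\ \\}
If $\cF$ is not free, the converse of \cite{massey} bounds all achievable rates away from $C_p$. If $\cF$ is free, draw code trees independently according to an encoder with uniform output. The information density between the tree and the output is $\sum_i\log(1+bZ_i)$, a sum of independent terms of mean $C_p$, so random coding achieves every rate below $C_p$.

Without feedback, $\EE\prod_{i\in S}Y_i=b^{|S|}\,\EE\prod_{i\in S}X_i$ for every set $S$ of positions. A uniform output then requires a uniform input, so every nonempty list lowers the capacity.
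\end{remark}

\subsection{Hidden Bits}

The next lemma shows that, with feedback, an input word can carry a bit which has no effect at all on the output distribution.

\begin{lemma}(Hidden bit)\label{lem:hidden}{\ \\}
There exist $m\ge1$ and $\varphi:\bits^m\rightarrow\bits$ such that, for each $e\in\bits$, some encoder has $\varphi(X^m)=e$ almost surely and $Y^m$ uniform.
\end{lemma}
\begin{proof}
Choose $m_1$ with $(1-p)^{m_1}\le1/4$, and then $m_2$ with $b^{m_2}\le p^{m_1}$. Put $m=m_1+m_2+2$, and write a word as $(u,v,x,x')\in\bits^{m_1}\times\bits^{m_2}\times\bits\times\bits$. Let $U$ be the event that all bits of $u$ are $+1$. Define $\varphi=x'$ on $U$, and $\varphi=x\prod_iv_i$ off $U$.

The encoder draws $u$ and $v$ uniformly. Given their outputs, $U$ has mass $\beta\in[p^{m_1},1/4]$, and $\prod_iv_i$ is independent of $U$, with mean $\eta=\pm b^{m_2}$. Off $U$, send $x=e\prod_iv_i$. On $U$, send a random bit $x$ of mean $-(1-\beta)e\eta/\beta$, which lies in $[-1,1]$. Then $x$ is balanced. After its output, $U$ has mass at most $2\beta\le1/2$. On $U$ send $x'=e$, and off $U$ randomize $x'$ so that it is balanced. Thus $\varphi=e$. Every input is balanced, so the output is uniform.
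\end{proof}

\subsection{Protocols}

\begin{definition}(Protocol){\ \\}
A protocol $\Pi$ specifies, for each round $t\ge1$, a finite set of symbols $\Sigma_t$, a map $w_t:\Sigma_t\rightarrow\bits^{k_t}$, and a set of allowed transitions in $\Sigma_t\times\Sigma_{t+1}$. These data are periodic in $t$.

A strategy for $j$ periods is a joint distribution of symbols $\sigma_t\in\Sigma_t$ and noise words $N_t\in\bits^{k_t}$, over the rounds of these periods, with two properties. All transitions are allowed almost surely. Each $N_t$ is independent of $(\sigma^t,N^{t-1})$ and has independent coordinates, each equal to $-1$ with probability $p$. The first symbol is unrestricted.

The word sent in round $t$ is $W_t\tri w_t(\sigma_t)$, and the output is $V_t\tri W_tN_t$. A strategy is uniform if its whole output sequence is uniformly distributed. The protocol is free if it has a uniform strategy for every $j$.
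\end{definition}

Thus a {\it sender} chooses each symbol privately, knowing the earlier symbols and outputs, and is then bound to send the corresponding word. We write $\kappa$ for the number of bits sent in one period, and
\begin{align*}
\Gamma_j(\Pi)\tri j\kappa-\max H(\text{outputs of $j$ periods}),
\end{align*}
where the maximum is over strategies. As for $\Delta_n$, the sequence $\Gamma_j$ is nonnegative and superadditive. The protocol is free exactly when this sequence vanishes.

\begin{lemma}(Uniform words)\label{lem:words}{\ \\}
A strategy is uniform if and only if every $W_t$ is uniform and independent of $V^{t-1}$.
\end{lemma}
\begin{proof}
For a nonempty set $S$ of coordinates, let $\chi_S$ be their product. Then $\EE\{\chi_S(V_t)|V^{t-1}\}=b^{|S|}\,\EE\{\chi_S(W_t)|V^{t-1}\}$, and $b\ne0$. A distribution is uniform exactly when all these characters have mean zero.
\end{proof}

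\begin{theorem}(From protocols to lists)\label{thm:compile}{\ \\}
From a protocol $\Pi$ one can compute an integer $L\ge\kappa$ and a list $\cF\subseteq\bits^{3L}$ such that
\begin{align}
\Delta_{jL}(\cF)\le\Gamma_j(\Pi)\le\Delta_{(j+4)L}(\cF)+\log L,\qquad j\ge4.\label{eq:compile}
\end{align}
Consequently, $\cF$ is free if and only if $\Pi$ is free. If the transition graph of $\Pi$, with rounds taken modulo the period, is strongly connected, then $\cF$ is irreducible.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:compile}.
\end{proof}

\section{Undecidability of the Loss in Feedback Capacity}\label{sec:main}

In this section, we associate with each probabilistic automaton a protocol which is free exactly when the automaton accepts no word with probability above $1/2$.

A {\it probabilistic automaton} $\cA$ consists of a finite state set $\Omega$, a rational initial distribution $\alpha$, two rational stochastic matrices $A_0,A_1$, and a set of accepting states. For a word $w=a_1\ldots a_n$ over $\{0,1\}$, put $A_w\tri A_{a_1}\cdots A_{a_n}$. Let $f(w)$ be the probability of the accepting set under $\alpha A_w$.

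\subsection{The Protocol of an Automaton}

\noi{\bf Parameters.} Choose a common denominator $J$ of the entries of $\alpha,A_0,A_1$, and then positive integers $k,\ell,k_0$, so that
\begin{align}
\begin{gathered}
\theta\tri Jp(1-p)^{J-1}\le\frac18,\qquad K\tri2^k\ge4s,\\
(1+b^\ell)^{k(J+2)}\le2,\qquad(1-p)^{k_0}\le\mu_0\tri\frac1{32K}.
\end{gathered}\label{eq:par}
\end{align}
Fix maps $\iota(j)$ and $\delta(\omega,a,j)$ into $\Omega$ such that, for $j$ uniform on $\{1,\ldots,J\}$, their distributions are $\alpha$ and row $\omega$ of $A_a$, respectively. Identify $\bits^2$ with the four {\it letters} $\{\mathsf{start},\mathsf{end},0,1\}$.

An {\it exchange} is a pair of rounds. In the first, one bit $X$ is sent, with output $Y$. In the second, a word made of $k$ blocks of $\ell$ bits is sent. The {\it slot} of this word is the vector of its $k$ block products, so there are $K$ slots. Fix four disjoint sets of slots with
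\begin{align*}
|D_+|=|D_-|=r,\qquad|G_+|=|G_-|=s-2r\ge1.
\end{align*}

\noi{\bf Rules.} At the start of each period, the sender has a {\it memory}, which is either empty or a state $\omega\in\Omega$. A period has four steps.
\vspace*{0.1cm}

\noi{\it Step 1 (Marking).} Any word of length $k_0$ is sent. The sender is {\it marked} if all its bits are $+1$. The sender is {\it active} in this period if it is marked or its memory is nonempty. Otherwise it is {\it idle}.
\vspace*{0.1cm}

\noi{\it Step 2 (Probes).} There are $J+2$ exchanges, called probes, with the following rules.
\begin{itemize}
\item An idle sender sends any bit, and in the same round it may declare itself a {\it guard} for this probe. A guard which sent $e$ must use a slot in $D_e\cup G_e$. An idle sender which is not a guard must use a slot outside $D_+\cup D_-$.
\item An active sender sends $+1$ in the first two probes, and any bit in the other $J$. It must use a slot in $G_+\cup G_-$. If the slot is in $G_{-d}$, we say that it {\it reports} $d$.
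\end{itemize}

\noi{\it Step 3 (Update).} Nothing is sent. An idle sender keeps its empty memory. An active sender reads a letter $a$ from its first two reports. For each of the other $J$ probes, it multiplies the bit sent by the bit reported. If exactly one of these products, the $j$th, equals $-1$, then the following rules apply.
\begin{itemize}
\item If $a=\mathsf{start}$ and the sender is marked, the memory becomes $\iota(j)$.
\item If $a\in\{0,1\}$ and the memory is $\omega$, it becomes $\delta(\omega,a,j)$.
\item If $a=\mathsf{end}$ and the memory is $\omega$, the sender receives a {\it verdict}, which is {\it accept} if $\omega$ is accepting and {\it reject} otherwise. The memory becomes empty.
\end{itemize}
In all other cases, the memory becomes empty and there is no verdict.
\vspace*{0.1cm}

\noi{\it Step 4 (Test).} There is one more exchange.
\begin{itemize}
\item A sender with nonempty memory is unconstrained.
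\item A sender with a verdict sends $+1$. It must use a slot in $G_+$ if the verdict is accept, and may use any slot if the verdict is reject.
\item Any other sender may declare itself a guard in the first round. In that case it sends $+1$ and uses a slot in $D_+\cup G_+$. Otherwise it sends any bit and uses a slot outside $D_+$.
\end{itemize}

These rules define a protocol $\Pi(\cA)$, computable from $\cA$. A symbol lists the memory at the start of the period and all choices made in the period up to the current round. We retain only the symbols which can be reached from a period begun with empty memory.

Every rule leaves at least one option. Moreover, an active sender can always end the period with empty memory, by reporting exactly the bits it sent. We call this {\it clearing} the memory. It follows that the transition graph of $\Pi(\cA)$ is strongly connected.

\subsection{Necessary Conditions for Uniformity}

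The rules do not refer to the outputs, and they permit false reports. Uniformity excludes them. The reason is that the guards must fill $D_e$ when the noise flips their bit, and this takes so many guards that they fill all of $D_e\cup G_e$ when it does not.

\begin{lemma}(Truthful reports)\label{lem:truth}{\ \\}
Under a uniform strategy for $\Pi(\cA)$, almost surely every report equals the output $Y$ of its probe.
\end{lemma}
\begin{proof}
Fix a probe and $e\in\bits$, and let $F$ be the slot used. By Lemma~\ref{lem:words}, $(Y,F)$ is uniform on its $2K$ values. Let $B_e$ be the event that the sender is a guard and sends $e$. This event is independent of the noise on that bit. A slot in $D_e$ can be used only on $B_e$. Hence
\begin{align*}
p\,\PP(B_e)=\PP(B_e,\,Y=-e)\ge\PP(Y=-e,\,F\in D_e)=\frac r{2K}.
\end{align*}
Since $(1-p)/p=(s-r)/r$, this gives
\begin{align*}
\PP(B_e,\,Y=e)=(1-p)\PP(B_e)\ge\frac{s-r}{2K}=\PP(Y=e,\,F\in D_e\cup G_e).
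\end{align*}
The event on the left is contained in the event on the right, so they coincide almost surely. An active sender which reports $-e$ while $Y=e$ has $F\in G_e$ and is not a guard. This therefore has probability zero.
\end{proof}

\begin{theorem}(Necessity)\label{thm:sound}{\ \\}
If $\Pi(\cA)$ has a uniform strategy for $n+2$ periods, then $f(w)\le1/2$ for every word $w$ of length $n$.
\end{theorem}
\begin{proof}
Let $E$ be the event that the outputs $Y$ of the first two probes of the successive periods spell $\mathsf{start}$, the letters of $w$, and $\mathsf{end}$. Let $\mathsf{Acc}$ and $\mathsf{Rej}$ be the events of the two verdicts in the last period. We first compute their probabilities on $E$, and then compare them.

By Lemma~\ref{lem:truth}, the letter read by an active sender is the letter spelled by the outputs. This equals the pair of noise bits, because the sender sent $+1$ twice. The $J$ products formed in Step 3 are the noise bits of the other probes. Hence, up to a null set, $E\cap(\mathsf{Acc}\cup\mathsf{Rej})$ occurs exactly when
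\begin{itemize}
\item[(i)] the sender is marked in the first period,
\item[(ii)] in each period, the noise bits of the first two probes spell the prescribed letter, and
\item[(iii)] in each period, exactly one noise bit of the other $J$ probes is $-1$.
\end{itemize}
Indeed, a memory which is empty after the first period, or becomes empty later, cannot be refilled without another $\mathsf{start}$.

Event (i) has probability $2^{-k_0}$, by Lemma~\ref{lem:words}. The noise bits in (ii) and (iii) are independent of each other and of (i). Given (i)--(iii), the positions of the flipped bits are thus independent and uniform on $\{1,\ldots,J\}$, and the state which determines the verdict has distribution $\alpha A_w$. Therefore, for some $c>0$,
\begin{align}
\PP(E\cap\mathsf{Acc})=cf(w),\qquad\PP(E\cap\mathsf{Rej})=c\,(1-f(w)).\label{eq:verdict}
\end{align}

Now consider the test of the last period, with output $Y$ and slot $F$. Let $B$ be the event that the sender is a guard there. By Lemma~\ref{lem:words}, $(Y,F)$ is uniform and independent of $E$. On each of the disjoint events $B,\mathsf{Acc},\mathsf{Rej}$, the bit sent is $+1$. On $E$ the memory is almost surely empty at this test, so $F\in D_+$ implies $B\cup\mathsf{Rej}$. Also, $B\cup\mathsf{Acc}$ implies $F\in D_+\cup G_+$. Taking $Y=-1$ in the first implication and $Y=+1$ in the second, we obtain
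\begin{align*}
\frac r{2K}\,\PP(E)&\le p\,\PP\big(E\cap(B\cup\mathsf{Rej})\big),\\
(1-p)\,\PP\big(E\cap(B\cup\mathsf{Acc})\big)&\le\frac{s-r}{2K}\,\PP(E).
\end{align*}
Since $p=r/s$, these give
\begin{align*}
\PP\big(E\cap(B\cup\mathsf{Acc})\big)\le\frac s{2K}\,\PP(E)\le\PP\big(E\cap(B\cup\mathsf{Rej})\big).
\end{align*}
Subtracting $\PP(E\cap B)$ and using \eqref{eq:verdict} yields $f(w)\le1-f(w)$.
\end{proof}

\subsection{Sufficiency and the Main Theorem}

The converse requires a strategy which succeeds for every output history. In the strategy we construct, the mass of the active senders stays small, and the outputs disclose nothing about the state of the automaton beyond the letters it has read.

\begin{theorem}(Sufficiency)\label{thm:complete}{\ \\}
If $f(w)\le1/2$ for all words of length less than $n$, then $\Pi(\cA)$ has a uniform strategy for $n$ periods which starts with empty memory.
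\end{theorem}
\begin{proof}
See Appendix~\ref{app:complete}.
\end{proof}

Let $\cF(\cA)$ denote the list which Theorem~\ref{thm:compile} assigns to $\Pi(\cA)$.

\begin{theorem}(Undecidability)\label{thm:main}{\ \\}
Fix a rational $p\in(0,1/2)$. From a probabilistic automaton $\cA$ one can compute a finite irreducible list $\cF(\cA)$ such that, on the BSC with crossover probability $p$,
\begin{align*}
C^{fb}(\cF(\cA))=1-h(p)\quad\Longleftrightarrow\quad f(w)\le1/2\ \text{ for every word }w.
\end{align*}
Hence no algorithm decides whether a finite irreducible list is free. The lists which are not free are recursively enumerable, and the free lists are not.
\end{theorem}
\begin{proof}
By Theorems~\ref{thm:sound} and~\ref{thm:complete}, the condition on the right holds exactly when $\Pi(\cA)$ is free. Theorem~\ref{thm:compile} gives the equivalence and the irreducibility. The condition is undecidable by Theorem~\ref{thm:pfa}. By Lemma~\ref{lem:uniform}, a list which is not free is recognized by testing $n=1,2,\ldots$ in turn. If the free lists were also recursively enumerable, freeness would be decidable.
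\end{proof}

\section{Applications to Feedback Capacity Computations}\label{sec:appl}

In this section, we apply Theorem~\ref{thm:main} to three ingredients of sequential methods: stopping rules, finite information structures, and unit memory. The crossover probability $p\in(0,1/2)$ is still fixed and rational.

\subsection{Stopping Rules}

\begin{corollary}(Small losses and long horizons)\label{cor:loss}{\ \\}
1) No algorithm computes from $\cF$ a horizon $n$ such that $\Delta_n(\cF)=0$ implies that $\cF$ is free.\\
2) No algorithm computes from $\cF$ a rational $\epsilon>0$ such that $C_p-C^{fb}(\cF)$ is either zero or at least $\epsilon$.
\end{corollary}
\begin{proof}
1) By Lemma~\ref{lem:uniform}, such an algorithm would decide freeness.

2) Suppose that the shortest word with $f(w)>1/2$ has length $n\ge1$. Run the strategy of Theorem~\ref{thm:complete} for $n$ periods, spend one period clearing the memory, and start afresh. The outputs of each run are uniform given the past, so $\Gamma_{j(n+1)}\le j\kappa\le jL$ for all $j$. By \eqref{eq:fekete}, \eqref{eq:compile} and Theorem~\ref{thm:main},
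\begin{align*}
0<C_p-C^{fb}(\cF(\cA))\le\frac1{n+1}.
\end{align*}
A computable $\epsilon$ would give $n<1/\epsilon$. A finite search would then decide the problem of Theorem~\ref{thm:pfa}.
\end{proof}

\subsection{Finite Information Structures}

A {\it finite-state encoder} has a finite set of states, an initial distribution, and two time-invariant kernels with real entries. The first draws the input given the state. The second draws the next state given the state, the input and the output. This class contains all time-invariant or periodic input distributions which depend on a bounded number of past inputs and outputs.

\begin{corollary}(No finite-state optimizer)\label{cor:finite}{\ \\}
There is a free irreducible list $\cF$ such that every finite-state encoder avoiding $\cF$ satisfies $\limsup_n\frac1nI(X^n\rightarrow Y^n)<C_p$.
\end{corollary}
\begin{proof}
Suppose that an encoder with $d$ states avoids $\cF$ and that its upper limit equals $C_p$. Its output probabilities have the form $\nu T_{y_1}\cdots T_{y_n}{\bf1}$, where $\nu$ is the initial distribution and $T_++T_-$ is stochastic. The Ces\`aro limit $\bar\nu$ of $\nu(T_++T_-)^t$ is stationary, and the encoder started from $\bar\nu$ still avoids $\cF$. Averaging over the $n$ shifted partitions into blocks of length $n$ gives
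\begin{align*}
H(Y^N)\le n+\frac1n\sum_{t=0}^{N-1}H(Y_{t+1},\ldots,Y_{t+n}).
\end{align*}
Divide by $N$ and use concavity and continuity of entropy. It follows that $H(Y^n)=n$ under $\bar\nu$, for every $n$. Equivalently,
\begin{align}
\bar\nu\,T_{y_1}\cdots T_{y_n}(T_+-T_-){\bf1}=0\quad\text{for all }n\ge0\text{ and all }y^n.\label{eq:hmm}
\end{align}
It suffices to impose \eqref{eq:hmm} for $n<d$. Indeed, the span of the row vectors $\bar\nu T_{y_1}\cdots T_{y_n}$ of length at most $n$ is final as soon as it fails to grow, and its dimension is at most $d$.

For a stationary encoder, avoiding $\cF$ means that each word of $\cF$ has probability zero as a prefix. The existence of a stationary $d$-state encoder which avoids $\cF$ and satisfies \eqref{eq:hmm} is thus a finite system of polynomial equations and inequalities over the reals. It is decidable by Theorem~\ref{thm:tarski}, and a solution proves that $\cF$ is free.

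If every free list $\cF(\cA)$ had such an encoder, we could search over $d$ for a solution, and in parallel over $n$ for $\Delta_n>0$. One of the searches would stop, contradicting Theorem~\ref{thm:main}.
\end{proof}

\subsection{Unit Memory on the Channel Input}

For a channel $q(y_i|y_{i-1},x_i)$ with binary output, the recursion of \cite[Section IV-B]{cs} has two states, whatever the input alphabet. The next result concerns the same class with $y_{i-1}$ replaced by $x_{i-1}$. There is no transmission cost.

\begin{corollary}(One input letter of memory)\label{cor:unit}{\ \\}
No algorithm decides whether a channel $q(y_i|x_{i-1},x_i)$, with finite input alphabet, binary output and all entries in $\{p,\frac12,1-p\}$, has feedback capacity $C_p$.
\end{corollary}
\begin{proof}
Let $\cF=\cF(\cA)\subseteq\bits^M$, where $M=3L$. Take as input letters the words of length $M$ which are not in $\cF$. Say that $x$ {\it follows} $x'$ if the first $M-1$ bits of $x$ are the last $M-1$ bits of $x'$. If $x_i$ follows $x_{i-1}$, the channel passes the last bit of $x_i$ through the BSC. Otherwise it outputs a fair bit.

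Allow the encoder to choose $X_0$ as well, and let $\Phi_n$ be the maximum of
\begin{align*}
H(Y^n)-\sum_{i=1}^nH(Y_i|X_{i-1},X_i)=nC_p-\big(n-H(Y^n)\big)-C_p\sum_{i=1}^n\PP\{X_i\text{ does not follow }X_{i-1}\}.
\end{align*}
This sequence is subadditive. For a fixed $x_0$, the maximal directed information lies between $\Phi_{n-1}-1$ and $\Phi_n$. Hence the feedback capacity is $\inf_n\Phi_n/n$.

It equals $C_p$ exactly when, for every $n$, the output can be made uniform with each letter following the previous one. Such letters are the sliding windows of a binary word avoiding $\cF$, and their last bits define an encoder for the BSC. Conversely, a binary encoder of length $n+M$ with uniform output, avoiding $\cF$, supplies such letters. By Lemma~\ref{lem:uniform}, the capacity is $C_p$ exactly when $\cF$ is free.
\end{proof}

\begin{remark}(Scope of the results){\ \\}
Rationality of $p$ is used in an essential way, since the proof of Lemma~\ref{lem:truth} needs $|D_e\cup G_e|/|D_e|=(1-p)/p$ exactly. We make no claim for irrational $p$. The constraints constructed are irreducible but periodic, and the aperiodic case is not settled here. The results do not exclude numerical approximation of $C^{fb}(\cF)$. They are also consistent with the remark of \cite{cs} recalled in the introduction, which presupposes that the structure of the optimal input is known.
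\end{remark}

\section{Conclusion}

For a BSC with rational crossover probability in $(0,1/2)$, it is undecidable whether finitely many forbidden input words lower the feedback capacity. At each finite horizon the question is a linear program, and the only candidate for the optimal output distribution is known in advance. Even so, no algorithm can always determine whether that candidate makes the variational bound tight. Exact methods for channels with output memory therefore cannot be extended to a decision procedure which covers all finite-memory costs on the input.

\appendices

\section{Background Material}\label{app:background}

We use two classical results.

\begin{theorem}(Emptiness of probabilistic automata)\label{thm:pfa} \cite{paz,bc}{\ \\}
No algorithm decides, given a probabilistic automaton over a two-letter alphabet with rational data and a rational $\lambda\in(0,1)$, whether $f(w)>\lambda$ for some word $w$.
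\end{theorem}

Self-contained proofs are collected in \cite{rote}. One may fix $\lambda=1/2$. To see this, run the given automaton with probability $1/2$, start in an absorbing accepting state with probability $(1-\lambda)/2$, and start in an absorbing rejecting state otherwise. The new acceptance probability is $\frac12+\frac12(f(w)-\lambda)$.

\begin{theorem}(Decidability over the reals)\label{thm:tarski} \cite{tarski}{\ \\}
It is decidable whether a finite system of polynomial equations and inequalities with rational coefficients has a real solution.
\end{theorem}

\section{Proof of Theorem~\ref{thm:compile}}\label{app:compile}

Let $m$ and $\varphi$ be as in Lemma~\ref{lem:hidden}. A {\it cell} is a set of $m$ positions, not necessarily adjacent. Its {\it value} is $\varphi$ of the bits at these positions, read in order. One period of $\Pi$ will occupy a {\it frame} with positions $0,\ldots,L-1$. Some cells store the symbols. Others identify the frame boundaries, which is needed because a list of words has no access to the time index.
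\vspace*{0.2cm}

\noi{\it Synchronization cells.} Put $Q=2^{3m}$ and $\Lambda=\{2^0,2^1,\ldots,2^{3m-1}\}$, and split $\Lambda$ into three sets $\Lambda_1,\Lambda_2,\Lambda_3$ of size $m$. The differences $2^i-2^j$, $i\ne j$, are distinct integers in $(-Q/2,Q/2)$, so they are distinct modulo $Q$. Hence, for each $d\in\{1,\ldots,Q-1\}$, at most one $a\in\Lambda$ has $a+d\in\Lambda$ modulo $Q$. Choose $i(d)\in\{1,2\}$ so that $\Lambda_{i(d)}+d$ is disjoint from $\Lambda$ modulo $Q$.

The length $L$ will be a multiple of $Q$ larger than $2Q^2$. Row $j$ of the frame consists of the positions $jQ,\ldots,jQ+Q-1$. We prescribe the following values.
\begin{itemize}
\item[(a)] In every row $j$, the cells $\Lambda_1+jQ$ and $\Lambda_2+jQ$ have value $+1$.
\item[(b)] The cell $\Lambda_3+jQ$ has value $+1$ for $j=0$, and $-1$ in all other rows.
\item[(c)] For $d=1,\ldots,Q-1$, the cell $\Lambda_{i(d)}+d+2dQ$ has value $-1$.
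\end{itemize}
The cell in (c) lies in rows $2d$ and $2d+1$, and avoids the residues in $\Lambda$. Thus all these cells are disjoint.
\vspace*{0.2cm}

\noi{\it The list.} Consider the positions from row $2Q$ onwards whose residues are not in $\Lambda$. Allocate them in increasing order to the rounds of one period, taking $L$ large enough. Round $t$ first receives cells whose values encode a symbol of $\Sigma_t$, and then $k_t$ further positions, which we call {\it plain}. All positions not allocated are unconstrained.

A {\it chain} is a concatenation of frames satisfying four conditions: (a)--(c) hold in each frame; the cells of each round encode a symbol $\sigma_t\in\Sigma_t$; the plain positions contain $w_t(\sigma_t)$; and all transitions, including those between frames, are allowed. Let $\cF$ be the set of words of length $3L$ which are not factors of a chain of four frames. This list is computable, and every chain of at least four frames avoids it.
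\vspace*{0.2cm}

\noi{\it Uniqueness of the alignment.} Suppose that a word of length at least $2L$ occurs as a factor of two chains. We claim that the two occurrences place the frame boundaries at the same positions of the word.

The word contains a whole frame of the first chain. Number the positions so that this frame starts at $0$. Suppose that the frames of the second chain start at $d+jQ$ modulo $L$, where $0\le d<Q$ and $0\le j<L/Q$. If $d\ne0$, the cell $\Lambda_{i(d)}+d+2dQ$ has value $-1$ by (c) for the first chain, and $+1$ by (a) for the second. If $d=0$ and $j\ne0$, then (b) gives the cell $\Lambda_3$ the value $+1$ in the first chain and $-1$ in the second. So $d=j=0$, as claimed.

Now let a word of length at least $3L$ avoid $\cF$. Each of its windows of length $3L$ has a unique alignment. Consecutive windows overlap in $3L-1\ge2L$ positions, so all the alignments agree. The common alignment is determined by the first $3L$ bits. Any two consecutive whole frames lie in a common window, so the whole frames of the word form a chain.

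In particular, the bi-infinite sequences avoiding $\cF$ are exactly the shifts of bi-infinite chains. If the transition graph is strongly connected, any two finite chains can be joined, because $\varphi$ takes both values. Then $\cF$ is irreducible.
\vspace*{0.2cm}

\noi{\it The left inequality in \eqref{eq:compile}.} Given a strategy for $j$ periods, construct an encoder as follows. It runs the strategy on the plain positions and their outputs. It fills each cell by the encoder of Lemma~\ref{lem:hidden}, using the required value, fresh randomness, and the outputs of that cell only. It sends independent uniform bits at the unconstrained positions. This is causal, because the cells of round $t$ come after the plain positions of round $t-1$. The input is a chain, so it avoids $\cF$.

The run of the strategy is independent of the noise and the fresh randomness at the other positions. Given the entire run, the outputs at those positions are therefore independent and uniform. Hence $H(Y^{jL})$ equals $j(L-\kappa)$ plus the output entropy of the strategy. This gives $\Delta_{jL}\le\Gamma_j$.
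\vspace*{0.2cm}

\noi{\it The right inequality in \eqref{eq:compile}.} Put $n=(j+4)L$. We may assume that $\Delta_n<\infty$, and we take an encoder which attains it. Let $\Theta$ be the alignment of its input. Since $\Theta$ takes at most $L$ values, some value $\vartheta$ of positive probability satisfies
\begin{align*}
H(Y^n|\Theta=\vartheta)\ge n-\Delta_n-\log L.
\end{align*}
Condition on $\Theta=\vartheta$, and consider $j$ consecutive whole frames after the first $3L$ positions. The conditioning event is determined before these frames, so the restriction to them is an encoder. Each decoded symbol $\sigma_t$ is determined by inputs which precede the plain positions of round $t$. The noise at these positions is thus independent of $\sigma^t$ and of the earlier noise.

The decoded symbols and the plain noise therefore form a strategy. The other $n-j\kappa$ outputs carry at most one bit each, so this strategy has output entropy at least $j\kappa-\Delta_n-\log L$. This proves \eqref{eq:compile}.

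Finally, if $\Pi$ is free, the left inequality and \eqref{eq:fekete} show that $\cF$ is free. If $\cF$ is free, the right inequality shows that $\Gamma_j$ is bounded. A bounded nonnegative superadditive sequence vanishes, so $\Pi$ is free.\qed

\section{Proof of Theorem~\ref{thm:complete}}\label{app:complete}

We specify the choices of the sender as a function of the output history, in such a way that each word is uniform given that history. By Lemma~\ref{lem:words}, the strategy is then uniform. We describe the choices by distributing masses. For example, assigning mass $\beta'$ out of the idle mass $\beta$ to an option means that an idle sender takes this option with probability $\beta'/\beta$.

Since the outputs are uniform, Bayes' rule takes a simple form. After a round of $k_t$ bits, the mass of an event is multiplied by $2^{k_t}$ times the conditional probability of the observed output, given the event and the earlier outputs. In particular, if the bit $e$ is sent on an event and the output is $y$, its mass is multiplied by $1+bey$.

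In the second round of an exchange, the sender always chooses a slot $F$ and then a uniform word with that slot. Given $F$, an output word with block products $v_1,\ldots,v_k$ has probability
\begin{align}
2^{-k\ell}\prod_{i=1}^k(1+b^\ell F_iv_i).\label{eq:leak}
\end{align}
The word is uniform provided that every slot has mass $1/K$.

We maintain the following property at the start of each period, for every output history.
\vspace*{0.1cm}

\noi{\bf (I)} The vector of the masses of the memories $\omega\in\Omega$ equals $\mu\,\alpha A_w$, for some $\mu\in[0,\mu_0]$ and some word $w$ no longer than the number of completed periods.
\vspace*{0.1cm}

\noi Initially the memory is empty, and (I) holds with $\mu=0$.
\vspace*{0.2cm}

\noi{\it Marking.} The sender draws a uniform word, independently of everything else. After its output, the mark is independent of the memory and has mass at most $(1-p)^{k_0}\le\mu_0$. The masses of the memories are unchanged. The active mass is at most $2\mu_0$.
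\vspace*{0.2cm}

\noi{\it Active senders in the probes.} An active sender sends $+1$ in the first two probes, and a fresh uniform bit in each of the others. After output $y$, it chooses a uniform slot in $G_{-y}$, and so reports truthfully. Its {\it record} consists of its memory, its mark, and the noise bits of those of the last $J$ probes which have already taken place.

Provided that all words so far have been uniform, the masses of the records evolve as follows. In the first round of each of the first two probes, they are all multiplied by $1+by\le2$. In the first round of a later probe, the input is uniform and independent of the record. The output and the new noise bit are then independent of each other and of the record. So the mass of each record splits in the proportions $1-p$ and $p$. In the second round of any probe, the distribution of the slot depends only on $y$. By \eqref{eq:leak}, all masses of records are multiplied by one common factor, which is at most $(1+b^\ell)^k$.

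By \eqref{eq:par}, the product of the common factors never exceeds $8$ during the probes. Thus
\begin{align}
\text{the active mass is always at most }16\mu_0=\frac1{2K}.\label{eq:small}
\end{align}

\noi{\it Idle senders in the probes.} We show that \eqref{eq:small} allows the next word to be made uniform, which completes the induction over the rounds.

In the first round, assign idle mass $s/(2K)$ to the guards of each sign. The guards have total mass at most $1/4$, and so do the active senders. The remaining idle mass is at least $1/2$, and it chooses its bit so that the input is balanced.

After output $y$, the guards of sign $y$ have mass $(1+b)s/(2K)=(s-r)/K$. They fill $D_y\cup G_y$, placing mass $1/K$ on each slot. The guards of sign $-y$ have mass $(1-b)s/(2K)=r/K$, and they fill $D_{-y}$. By \eqref{eq:small}, the active senders place less than $1/K$ on each slot of $G_{-y}$. The remaining idle mass is exactly what is needed to raise every slot to $1/K$. All the slots which need it lie outside $D_+\cup D_-$, as the rules require.
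\vspace*{0.2cm}

\noi{\it Update.} Let $\gamma\le8$ be the product of the common factors over all the probes. All active senders read the same letter $a$, namely the one spelled by the outputs. Given the output history, the memory and the mark of an active sender, its last $J$ noise bits are independent, each equal to $-1$ with probability $p$. Exactly one of them is $-1$ with probability $\theta$, and its position is then uniform. Note that $\gamma\theta\le1$.
\begin{itemize}
\item If $a=\mathsf{start}$, the new vector of masses is $\gamma\theta\mu'\alpha$, where $\mu'\le\mu_0$ was the mass of the mark after Step 1.
\item If $a\in\{0,1\}$, the new vector is $\gamma\theta\mu\,\alpha A_wA_a$.
\item If $a=\mathsf{end}$, the new vector is zero. The verdicts accept and reject have masses
\begin{align*}
m_A=\gamma\theta\mu f(w),\qquad m_R=\gamma\theta\mu(1-f(w)).
\end{align*}
Fewer than $n$ periods have been completed, so $|w|<n$. By hypothesis, $m_A\le m_R\le\mu_0$.
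\end{itemize}
In each case the new vector has the form required by (I). It remains to pass the test without changing it.
\vspace*{0.2cm}

\noi{\it Test when $a=\mathsf{end}$.} All memories are empty. Assign mass $s/(2K)-m_R\ge0$ to the guards. The total mass obliged to send $+1$ is $s/(2K)+m_A\le1/2$, so the other senders can balance the bit.

If the output is $-1$, the guards and the senders with verdict reject have total mass $(1-b)s/(2K)=r/K$. They fill $D_+$. The senders with verdict accept have mass less than $1/K$, and they fit in $G_+$. The other senders fill the remaining space, which lies outside $D_+$.

If the output is $+1$, the guards have mass $(s-r)/K-(1+b)m_R$. This is at least $r/K$, because $(1+b)m_R\le2\mu_0\le(s-2r)/K$. They fill $D_+$. The leftover guards and the senders with verdict accept have total mass
\begin{align*}
\frac{s-2r}K-(1+b)(m_R-m_A)\le\frac{|G_+|}K,
\end{align*}
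so they fit in $G_+$. The other senders, including those with verdict reject, fill the remaining space, which again lies outside $D_+$.
\vspace*{0.2cm}

\noi{\it Test when $a\ne\mathsf{end}$.} There are no verdicts. A sender with nonempty memory sends fresh uniform words in both rounds. Conditionally on an empty memory, the sender follows the preceding construction with $m_A=m_R=0$, computing all masses under this conditioning. The outputs of the test are then uniform given each value of the memory. Hence they are uniform, and they leave the masses of the memories unchanged.

This restores (I) and completes the construction.\qed

\end{document}
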